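# The Price of Beating Three: Evaluability and Estimability at a Fixed Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aiyer, Mansour, Moran, Shao and Waknine showed that the critical fat-shattering scale $\gamma^\star$ of a bounded class determines exactly the accuracy of learning and of uniform convergence. They also showed that the associated integral probability metric (IPM) can be evaluated with a factor $c<3$ only if $\gamma^\star=0$. We determine how far these two theorems can be merged.

Evaluation with factor $c\in[1,3]$ has an optimal additive error between $(3-c)^2\gamma^\star/8$ and $(3-c)\gamma^\star/2$. Total variation attains the first bound for all $c$, and a Wasserstein distance attains the second. For total variation, the classical guarantee $3\,\mathrm{opt}$ improves to the optimal $3\,\mathrm{opt}-2\,\mathrm{opt}^2$. Every exponent between 1 and 2 occurs as $c\to3$, and no dimension that is monotone under inclusion characterizes evaluability at a fixed scale.

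Estimation is possible at scale exactly $\gamma^\star/2$. However, we construct IPMs with arbitrarily small $\gamma^\star$ for which every estimable metric misses some discrepancy of maximal size.

## 1 Introduction

The Scheffé test is a basic tool of density estimation. Given two candidate distributions and a sample from an unknown third, it selects a candidate whose total variation distance from the truth is at most three times the better distance. The remaining error vanishes at a rate independent of the domain [Yat85, DL01]. No rule can lower the constant 3 [BKM19].

Aiyer et al. [AMMSW26] placed this fact within a scale-sensitive theory. They proved that a class with critical scale $\gamma^\star$ has uniform convergence at scale exactly $\gamma^\star$ and is learnable at scale exactly $\gamma^\star/2$. They deduced that the best evaluation factor of its IPM is 1 if $\gamma^\star=0$, and 3 otherwise.

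The first result is exact in $\gamma^\star$, while the second uses only whether $\gamma^\star$ vanishes. One might expect a common refinement, in which lowering the factor to $c$ costs an additive error $\varphi(c)\gamma^\star$ for a universal function $\varphi$. Our main result shows that no such function exists, and gives the best possible inequalities in its place.

We recall the definitions, and adopt the measurability conventions of [AMMSW26]. A bounded class $\mathcal F\subset\mathbb R^{\mathcal X}$ defines the IPM
$$d_{\mathcal F}(p,q)=\sup_{f\in\mathcal F}|\mathbb E_pf-\mathbb E_qf|.$$
Points $x_1,\dots,x_d$ are *$\gamma$-shattered* if there are thresholds $r_i$ such that every pattern of constraints $f(x_i)\ge r_i+\gamma/2$ or $f(x_i)\le r_i-\gamma/2$ is realized in $\mathcal F$. The supremum of such $d$ is $\mathrm{fat}_\gamma(\mathcal F)$, and
$$\gamma^\star=\inf\{\gamma>0:\mathrm{fat}_\gamma(\mathcal F)<\infty\}.$$

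An evaluation rule receives two models $q_1,q_2$ and an i.i.d. sample from $q^\star$, and selects $q_{\rm sel}\in\{q_1,q_2\}$. Write $\mathrm{opt}=\min_i d_{\mathcal F}(q_i,q^\star)$. We call $d_{\mathcal F}$ *$(c,\alpha)$-evaluable* if, for all $\varepsilon,\delta>0$, some rule guarantees
$$d_{\mathcal F}(q_{\rm sel},q^\star)\le c\cdot\mathrm{opt}+\alpha+\varepsilon$$
with probability at least $1-\delta$, using a sample size independent of $q_1,q_2,q^\star$. Let $\alpha_{\mathcal F}(c)$ be the least such $\alpha\ge0$. Thus $c$-weak evaluability means $\alpha_{\mathcal F}(c)=0$.

> **Theorem 1.** For every bounded class $\mathcal F$ and every $c\in[1,3]$,
> $$\frac{(3-c)^2}{8}\,\gamma^\star\ \le\ \alpha_{\mathcal F}(c)\ \le\ \frac{3-c}{2}\,\gamma^\star .$$
> Total variation on $\mathbb N$ attains the lower bound for all $c$. The Wasserstein-1 distance on a countable metric space with $\gamma^\star>0$ attains the upper bound for all $c$. For each $c$, every intermediate value of $\alpha_{\mathcal F}(c)/\gamma^\star$ occurs.

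We prove this in Section 4.3. Total variation is the source of hardness in [AMMSW26], yet it is the *easiest* IPM of its scale. The ratio between the two bounds is 2 at $c=1$ and diverges as $c\to3$.

**Total Variation.** To attain the lower bound, one must improve on the Scheffé guarantee. Let $g(b)=3b-2b^2$ for $b\le\frac12$, and $g(b)=1$ for $b\geq\frac12$.

> **Theorem 2.** On any domain, there is a rule which uses $O(\varepsilon^{-3}+\varepsilon^{-2}\log(1/\delta))$ examples and satisfies
> $$\mathrm{TV}(q_{\rm sel},q^\star)\le g(\mathrm{opt})+\varepsilon$$
> with probability at least $1-\delta$. For every $b\in(0,\frac12]$, no rule with a domain-free sample size guarantees a value below $g(b)$ on all instances with $\mathrm{opt}\le b$.

The proof is in Section 4.2. It also locates a phase boundary in the finite-domain question of [AMMSW26]. On $N$ points, consider factor $c$ and total additive error $\alpha$. A sample size independent of $N$ suffices when $\alpha>(3-c)^2/8$, whereas $\Omega(\sqrt N)$ examples are needed when $\alpha<(3-c)^2/8$.

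**Beyond Dichotomies and Dimensions.** The two extremal curves might suggest a new dichotomy between linear and quadratic decay at $c=3$. There is instead a continuum.

> **Theorem 3.** For every $\theta\in[1,2]$ there is a bounded class with $\alpha_{\mathcal F}(c)=\Theta((3-c)^\theta)$ on $[1,3]$.

One might also hope to replace the fat-shattering dimension by another shattering parameter. This fails already for binary classes.

**Proposition 1.** Every $\{0,1\}$-valued class of infinite VC dimension satisfies
$$(3-c)^2/8\le\alpha_{\mathcal F}(c)\le(3-c)/3 .$$
There are such classes $\mathcal B\subset\mathcal B'$ for which $\mathcal B$ attains the upper bound and $\mathcal B'$ attains the lower bound.

Adding tests can therefore make evaluation strictly easier. Hence $(c,\alpha)$-evaluability cannot in general be characterized by the finiteness of a parameter that is monotone under inclusion. Both results are proved in Section 4.4. We leave open the description of all possible curves $\alpha_{\mathcal F}$.

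### 1.1 Estimability at a Fixed Scale

A pseudometric $D$ on distributions is *$\alpha$-estimable* if, for all $\varepsilon,\delta>0$, some score $s(q,S)$ is within $\alpha+\varepsilon$ of $D(q,q^\star)$ with probability at least $1-\delta$. Here $S$ is a sample from $q^\star$ whose size is independent of $q$ and $q^\star$. *Estimable* means $0$-estimable. For this task the theory of [AMMSW26] does extend exactly.

**Proposition 2.** $d_{\mathcal F}$ is $\alpha$-estimable if and only if $\alpha\ge\gamma^\star/2$.

This suggests a structural strengthening of their dichotomy. Perhaps every IPM is bounded by an estimable metric plus $O(\gamma^\star)\cdot\mathrm{TV}$. Our last result refutes this, even if the estimable metric need not be an IPM.

> **Theorem 4.** For every $\gamma\in(0,1)$ there is a class $\mathcal F\subset[0,1]^{\mathcal X}$ on a countable domain such that:
> 1. $\mathrm{fat}_{\gamma'}(\mathcal F)\le1$ for every $\gamma'>\gamma$;
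> 2. for every estimable pseudometric $D$ and every $\varepsilon>0$, there are distributions $p,q$ with $d_{\mathcal F}(p,q)=1$ and $D(p,q)\le\varepsilon$.

Thus $d_{\mathcal F}$ is $\gamma/2$-estimable, but $d_{\mathcal F}\le D+r\cdot\mathrm{TV}$ fails for every estimable $D$ and every $r<1$. The proofs are in Section 5.

## 2 Related Work

Fat-shattering was linked to uniform convergence in [ABCH97, BL98]. The optimal scale is due to [AMMSW26], and Alon, Hanneke, Moran and Waknine [AHMW26] later obtained the optimal rate at that scale. Evaluability was introduced in [AMMS26], and is also studied in [Tal26].

The closest earlier result is the factor-3 lower bound of Bousquet, Kane and Moran [BKM19], which [AMMSW26] transfers to IPMs. Optimizing the parameter in that construction gives
$$\alpha_{\mathcal F}(c)\ge\tfrac12\big(2-\sqrt{1+c}\big)^2\gamma^\star,$$
which is about $(3-c)^2\gamma^\star/32$ near $c=3$. A lower bound of quadratic order is therefore implicit in these works. We use their birthday argument and their embedding of total variation. Our contributions are the extremal instance, the matching rule, and the classes on which the quadratic order fails. The general upper bound combines the Scheffé test with optimal-scale uniform convergence.

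Theorem 4 is related to the impossibility of extending learnable partial classes to learnable binary classes [AHHM21, BKT26, MSY26]. Our statement concerns arbitrary metrics on distributions. Its first item rests on the known fact that metric balls are learnable when the outer radius exceeds three times the inner radius [ALMW26]; see also [BKT26].

## 3 Proof Overviews

### 3.1 Proof Overview of Theorems 1–3

Evaluation is hard when two indistinguishable truths $p,p'$ favor different models. Put $b=d(q_2,p)$ and $b'=d(q_1,p')$. A test separating the models has nearly the same mean under both truths, so $d(q_1,q_2)$ is at most about $b+b'$. Hence $d(q_1,p)$ is at most about $2b+b'$. This is the factor 3.

In total variation this bound has slack. A truth overlapping with $q_2$ must also overlap with $q_1$, in proportion to their likelihood ratio. Cauchy–Schwarz turns this overlap into a quadratic saving, which a four-block example shows to be optimal.

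The Wasserstein example has no such slack. A few random rows of a large grid look like a few random columns. We choose a metric in which these two truths are at distances essentially 1 and 3 from the models, in opposite orders. Combining the two metrics at many scales gives Theorem 3.

### 3.2 Proof Overview of Theorem 4

An estimable metric must place a distribution close to its typical empirical distribution. It therefore cannot separate two distributions that share a typical sample. We start from a unit cube, draw a sample, and move to a random unit cube containing that sample. Each step is negligible for the estimable metric. In high dimension, however, some coordinate advances at every step. The logarithm of the $\ell_\infty$ distance detects this drift and has fat-shattering dimension at most one above a fixed scale.

## 4 Proofs of Evaluability Results

### 4.1 Sampling Lemmas

We use two results of [AMMSW26]. Below, $\hat q$ is the empirical distribution of the sample.

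**Fact 1** ([AMMSW26, Theorem 1]). For all $\eta,\delta>0$ and all sufficiently large sample sizes, uniformly in $q^\star$, we have $d_{\mathcal F}(\hat q,q^\star)\le\gamma^\star+\eta$ with probability at least $1-\delta$.

**Fact 2** ([AMMSW26, Lemma 10 and Section 3.3]). If $0<\gamma^-<\gamma^\star<\gamma^+$, then for every $n$ there are distributions $\mu_1,\dots,\mu_n$ whose mixtures $\mu_u=\sum_iu_i\mu_i$ satisfy
$$\gamma^-\,\mathrm{TV}(u,v)\le d_{\mathcal F}(\mu_u,\mu_v)\le\gamma^+\,\mathrm{TV}(u,v).$$

**Lemma 1.** For all $\eta,\delta>0$ and all sufficiently large sample sizes, uniformly in $q$ and $q^\star$, with probability at least $1-\delta$,
$$d_{\mathcal F}(q,q^\star)-2\eta\le d_{\mathcal F}(q,\hat q)\le d_{\mathcal F}(q,q^\star)+\gamma^\star+\eta .$$

*Proof.* The upper bound follows from Fact 1 and the triangle inequality. For the lower bound, fix a test witnessing $d_{\mathcal F}(q,q^\star)$ up to $\eta$, and apply Hoeffding's inequality to it. ∎

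**Lemma 2.** Let $K$ be a uniformly random $k$-subset of $[N]$. The law of $m$ independent uniform draws from $K$ is within $m^2/(2k)$, in total variation, of the uniform law on $[N]^m$.

*Proof.* Under either law, a repetition has probability at most $m^2/(2k)$. Conditioned on no repetition, the laws coincide. ∎

**Lemma 3.** Suppose that for every $m$ there are models $q_1,q_2$ and random truths $P_1,P_2$ whose $m$-sample laws are within $1/3$ in total variation, and that always
$$d_{\mathcal F}(q_{3-i},P_i)-c\,d_{\mathcal F}(q_i,P_i)\ge\beta\qquad(i=1,2).$$
Then $\alpha_{\mathcal F}(c)\ge\beta$.

*Proof.* A rule with total additive error below $\beta$ and confidence $3/4$ selects $q_1$ with probability at least $3/4$ under $P_1$, and at most $1/4$ under $P_2$. This contradicts the bound $1/3$. ∎

### 4.2 Proof for Theorem 2

**Lemma 4 (Extremal instance).** Let $a\in(0,1)$, let $aN$ be an integer, and let $1\le k\le aN$. On $4N$ points there are models $q_1,q_2$ and random truths $P_1,P_2$ with
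$$\mathrm{TV}(q_i,P_i)=\frac{1-a}2,\qquad \mathrm{TV}(q_{3-i},P_i)=\frac{1-a}2\Big(2+a-\frac kN\Big).$$
The $m$-sample laws of $P_1$ and $P_2$ are within $2m^2/k$ in total variation.

*Proof.* Take four blocks of $N$ points. The following distributions are uniform within each block and have the indicated block masses.

| | $A_1$ | $A_2$ | $B_1$ | $B_2$ |
|---|---|---|---|---|
| $q_1$ | $(1-a)/2$ | $0$ | $1/2$ | $a/2$ |
| $q_2$ | $0$ | $(1-a)/2$ | $a/2$ | $1/2$ |
| $\bar q$ | $(1-a)/2$ | $(1-a)/2$ | $a/2$ | $a/2$ |

Obtain $P_1$ from $\bar q$ as follows. Spread the mass of $B_1$ uniformly over a random $aN$-subset of $B_1$, and the mass of $A_2$ over an independent random $k$-subset of $A_2$. Define $P_2$ symmetrically. Conditioning on the blocks of the sample points and applying Lemma 2 twice shows that each sample law is within $m^2/k$ of $\bar q^{\,m}$.

The distribution $P_1$ equals $q_1$ on $A_1$, on $B_2$, and on the chosen subset of $B_1$. Its remaining mass lies in $A_2$, where $q_1$ vanishes. This gives the first distance. The second follows from
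$$\sum_x\min\{P_1(x),q_2(x)\}=\frac{(1-a)k}{2N}+\frac{a^2}2+\frac a2 .\qquad∎$$

For the upper bound, fix $q_1,q_2$ and $\eta>0$. Write $dq_i=r_i\,d(q_1+q_2)$ with $r_i\ge0$ and $r_1+r_2=1$ everywhere, and set $\rho=\min(r_1,r_2)/\max(r_1,r_2)$. Partition $\{r_1>r_2\}$ into *cells of type 1* and $\{r_1\le r_2\}$ into *cells of type 2*, so that $\rho$ varies by at most $\eta$ on each cell. This takes $O(1/\eta)$ cells. We write $\wedge$ for the minimum of two measures, and read $0/0$ as $0$.

**Lemma 5 (Two truths).** Suppose the vectors of cell masses of $p$ and $p'$ are within $2\eta$ in total variation. Put $b=\mathrm{TV}(q_2,p)$, $b'=\mathrm{TV}(q_1,p')$ and $s=b+b'$. If $s\le1$, there are $\omega\ge b$ and $\omega'\ge b'$ with $\omega+\omega'=1$ such that
$$\mathrm{TV}(q_1,p)\le 2b+b'-\frac{b^2}{\omega}+3\eta,\qquad \mathrm{TV}(q_2,p')\le 2b'+b-\frac{b'^2}{\omega'}+3\eta. \tag{1}$$
For every value of $s$,
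$$\mathrm{TV}(q_1,p)+\mathrm{TV}(q_2,p')\le3s-s^2+6\eta. \tag{2}$$

*Proof.* For each cell $I$ let
$$u_I=(p\wedge q_2)(I),\quad u'_I=(p'\wedge q_1)(I),\quad w_I=\min(u_I,u'_I),\quad e_I=q_2(I)-u_I .$$
Then $\sum u_I=1-b$, $\sum u'_I=1-b'$ and $\sum e_I=b$. Also $\sum\max(u_I,u'_I)\le\sum\max(p(I),p'(I))\le1+2\eta$. If $V_j$ is the sum of $w_I$ over the cells of type $j$, it follows that
$$V_1+V_2\ge1-s-2\eta .$$

On a cell of type 1, $(p\wedge q_1)(I)\ge u_I\ge w_I$. On a cell of type 2 we have $q_1=\rho q_2$, so $p\wedge q_1\ge\rho\,(p\wedge q_2)$. There $\rho\ge q_1(I)/q_2(I)-\eta$, and $q_1(I)\ge u_I'\ge w_I$. Hence
$$(p\wedge q_1)(I)\ge\frac{w_Iu_I}{u_I+e_I}-\eta u_I\ge\frac{w_I^2}{w_I+e_I}-\eta u_I .$$
Summing and applying Cauchy–Schwarz gives the first inequality below. The second is symmetric:
$$1-\mathrm{TV}(q_1,p)\ge V_1+\frac{V_2^2}{V_2+b}-\eta,\qquad 1-\mathrm{TV}(q_2,p')\ge V_2+\frac{V_1^2}{V_1+b'}-\eta .$$

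Both right-hand sides are nondecreasing and 1-Lipschitz in each of $V_1,V_2\ge0$. When $s\le1$, we may therefore adjust these two numbers so that $V_1+V_2=1-s$, at the price of replacing $\eta$ by $3\eta$. Substituting $\omega=V_2+b$ and $\omega'=V_1+b'$ gives (1).

For $s\le1$, inequality (2) follows from $b^2/\omega+b'^2/\omega'\ge s^2$. For $s\in[1,2]$ it holds because $3s-s^2\ge2$. ∎

*Proof of Theorem 2.* Let $\eta=\varepsilon/3$. Call a distribution *plausible* if its cell masses are within $\eta$ of the empirical ones in total variation. With the stated sample size, $q^\star$ is plausible with probability at least $1-\delta$. Say that $p$ *refutes* $q_i$ if
$$\mathrm{TV}(q_i,p)>g\big(\mathrm{TV}(q_{3-i},p)\big)+3\eta .$$
The rule selects a model that no plausible distribution refutes. Since $g(b)\ge b$ on $[0,1]$, such a model meets the guarantee whenever $q^\star$ is plausible.

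To see that such a model exists, suppose that plausible distributions $p$ and $p'$ refute $q_1$ and $q_2$, respectively. In the notation of Lemma 5, this forces $b,b'<\frac12$. With $h=b'-b$, inequality (1) gives
$$b^2/\omega<2b^2+h,\qquad b'^2/\omega'<2b'^2-h .$$
Both right-hand sides are positive, so
$$1=\omega+\omega'>\frac{b^2}{2b^2+h}+\frac{b'^2}{2b'^2-h}=1+\frac{h^2(1-b-b')}{(2b^2+h)(2b'^2-h)}\ge1,$$
a contradiction.

For optimality, fix a sample size $m$ and apply Lemma 4 with $k=6m^2$ and rational $a$ slightly larger than $1-2b$. Then $\mathrm{opt}\le b$. Every rule selects the worse model with probability at least $1/3$ under some truth. The distance of that model tends to $3b-2b^2$ as $N\to\infty$ and $a\to1-2b$. ∎

Taking $a$ near $(c-1)/2$ and $k$ a small constant fraction of $N$ gives the $\Omega(\sqrt N)$ bound mentioned in the introduction.

### 4.3 Proof for Theorem 1

Let $\mathcal Y$ consist of the *sites* $(i,j)\in\mathbb N^2$ and the *lines*, meaning the rows and columns of $\mathbb N^2$. Distinct sites are at distance 2, and so are distinct lines. A site and a line are at distance 1 if they are incident, and at distance 3 otherwise.

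This is a metric. The triangle inequality could fail only on a path of two unit steps, and such a path joins two points of the same kind. Let $\mathcal L$ be the class of 1-Lipschitz functions $\mathcal Y\to[0,3]$. Its IPM is the Wasserstein-1 distance $W$.

**Lemma 6 (Grid instance).** For $1\le k\le N$ there are models $q_1,q_2$ and random truths $P_1,P_2$ on $\mathcal Y$ with
$$W(q_i,P_i)\le1,\qquad W(q_{3-i},P_i)\ge3(1-k/N).$$
The second inequality is witnessed by an integer-valued member of $\mathcal L$. The $m$-sample laws of $P_1$ and $P_2$ are within $m^2/k$ in total variation.

*Proof.* Let $q_1$ be uniform on the first $N$ rows and $q_2$ uniform on the first $N$ columns, viewed as points of $\mathcal Y$. For a random $k$-subset $K\subset[N]$, let $P_1$ be uniform on the sites $[N]\times K$, and $P_2$ uniform on $K\times[N]$. By Lemma 2, both sample laws are within $m^2/(2k)$ of that of the uniform distribution on $[N]^2$.

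Moving each site to its row transports $P_1$ to $q_1$ at cost 1. The distance to the support of $P_1$ is an integer-valued member of $\mathcal L$. It vanishes on that support and equals 3 on every column outside $K$. The case of $P_2$ is symmetric. ∎

*Proof of Theorem 1.*

**Upper bound.** Write $d=d_{\mathcal F}$ and $d_i=d(q_i,q^\star)$. Choose $f\in\mathcal F$ witnessing $d(q_1,q_2)$ up to $\eta$. Select the model with the smaller value of
$$\ell_i=\max\big\{|\mathbb E_{q_i}f-\mathbb E_{\hat q}f|,\ d(q_i,\hat q)-\gamma^\star\big\}.$$
By Lemma 1 and Hoeffding's inequality, with high probability
$$d_i-\gamma^\star-2\eta\le\ell_i\le d_i+\eta,\qquad \ell_1+\ell_2\ge d(q_1,q_2)-\eta .$$
If $\ell_1\le\ell_2$, then
$$d_1\le\ell_2+\gamma^\star+2\eta\le d_2+\gamma^\star+3\eta,\qquad d_1\le d(q_1,q_2)+d_2\le2\ell_2+\eta+d_2\le3d_2+3\eta .$$
The other case is symmetric, so
$$d(q_{\rm sel},q^\star)\le\min\{\mathrm{opt}+\gamma^\star,\ 3\,\mathrm{opt}\}+3\eta . \tag{3}$$
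Averaging the two terms with weights $(3-c)/2$ and $(c-1)/2$ proves the upper bound.

**Lower bound.** We may assume $\gamma^\star>0$. Apply Lemma 4 with rational $a$ and $k=6m^2$, and map the instance to $\mathcal X$ by Fact 2. A sample from $\mu_u$ is obtained from a sample from $u$ by a fixed randomized map, so the sample laws remain within $1/3$. Lemma 3 applies with any
$$\beta<\frac{1-a}{2}\big(\gamma^-(2+a)-c\gamma^+\big),$$
once $N$ is large. Letting $\gamma^\pm\to\gamma^\star$ and $a\to(c-1)/2$ gives $(3-c)^2\gamma^\star/8$.

**Equality cases.** For $t\in[0,1]$ let
$$\mathcal F_t=\{(1-t)h+tf:\ h\in[0,1]^{\mathcal Y},\ f\in\mathcal L\}.$$
The two constituent classes are closed under $h\mapsto1-h$ and $f\mapsto3-f$. Therefore $d_{\mathcal F_t}=(1-t)\mathrm{TV}+tW$.

The critical scale of $\mathcal F_t$ is $1+t$. Every finite set of sites is $(1+t)$-shattered, using $f\in\{0,2\}$ on sites and $f=1$ on lines. Conversely, if two points are $\gamma$-shattered, some function differs by at least $\gamma$ between them. On two points of the same kind, a member of $\mathcal F_t$ differs by at most $1+t$. Hence $\mathrm{fat}_\gamma(\mathcal F_t)\le2$ for $\gamma>1+t$.

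At $t=0$ we have total variation on a countably infinite set. Theorem 2 and the inequality $g(b)\le cb+(3-c)^2/8$ show that the lower bound is attained. At $t=1$, Lemmas 3 and 6 with $k=3m^2$ give $\alpha_{\mathcal L}(c)\ge3-c$, so the upper bound is attained.

Finally, $|d_{\mathcal F_t}-d_{\mathcal F_{t'}}|\le3|t-t'|$. A rule for one metric therefore works for the other with additional error at most $12|t-t'|$. Thus $\alpha_{\mathcal F_t}(c)/(1+t)$ is continuous in $t$ and takes every intermediate value. ∎

### 4.4 Proofs for Theorem 3 and Proposition 1

*Proof of Theorem 3.* Theorem 1 covers $\theta\in\{1,2\}$, so let $1<\theta<2$ and $\tau=3-c>0$. On $\mathcal Y^{\mathbb N}$ define
$$d=\sum_{j\ge1}\lambda_j\big(W_j+2^{-j}\,\mathrm{TV}_j\big),\qquad\lambda_j=2^{-j(\theta-1)},$$
where $W_j$ and $\mathrm{TV}_j$ compare the $j$-th marginals. This is a bounded IPM, whose class $\mathcal F$ consists of the corresponding weighted sums of tests.

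For the lower bound, take the least $j$ with $2^{-j}\le\tau/6$. Place the instance of Lemma 6 in coordinate $j$, and keep the other coordinates constant. Since $\mathrm{TV}\le1$, Lemma 3 gives
$$\alpha_{\mathcal F}(c)\ge\lambda_j(\tau-c2^{-j})\ge\lambda_j\tau/2=\Omega(\tau^\theta).$$

For the upper bound, fix $\eta>0$ and choose $J$ with $\sum_{j>J}\lambda_j\le\eta$. For each $j\le J$, form the cells of Section 4.2 from the $j$-th marginals of the models, and choose $f_j\in\mathcal L$ witnessing $W_j(q_1,q_2)$ up to $\eta$. Call $p$ *plausible* if, for each $j\le J$, its cell masses (in total variation) and its mean of $f_j$ are within $\eta$ of their empirical values. The truth is plausible with high probability, at a sample size independent of the distributions.

Put $E_i(p)=d(q_i,p)-c\,d(q_{3-i},p)$. Select the model for which the supremum of $E_i$ over plausible distributions is smaller. It suffices to bound $E_1(p)+E_2(p')$ for plausible $p,p'$.

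Fix $j\le J$, and let
$$s=\mathrm{TV}_j(q_2,p)+\mathrm{TV}_j(q_1,p')\le2,\qquad \sigma=W_j(q_2,p)+W_j(q_1,p')\le3s .$$
The test $f_j$ gives $W_j(q_1,q_2)\le\sigma+3\eta$. By the triangle inequality, $W_j(q_1,p)+W_j(q_2,p')\le3\sigma+6\eta$. Together with (2), this bounds the contribution of coordinate $j$ by $\lambda_j$ times
$$\tau\sigma+2^{-j}(\tau s-s^2)+12\eta\ \le\ 4\tau s-2^{-j}s^2+12\eta\ \le\ \min\{8\tau,\ 4\cdot2^j\tau^2\}+12\eta .$$
The coordinates beyond $J$ contribute at most $8\eta$. Letting $\eta\to0$ gives
$$\alpha_{\mathcal F}(c)\le\sum_{j\ge1}2^{-j(\theta-1)}\min\{4\tau,\ 2\cdot2^j\tau^2\}=O(\tau^\theta),$$
where the sum is split at $2^j=1/\tau$ into two geometric series. ∎

*Proof of Proposition 1.* Such a class has $\gamma^\star=1$, so Theorem 1 gives the lower bound. All distances are at most 1, so the upper bound follows from (3) and $\min\{1,3b\}\le cb+1-c/3$.

On $\mathcal Y\times\{1,2,3\}$, let $\mathcal B'$ be the class of all binary functions. Its IPM is total variation. Let $\mathcal B$ consist of the functions $(y,i)\mapsto\mathbf 1[f(y)\ge i]$ for integer-valued $f\in\mathcal L$. It shatters every finite set of pairs $(y,1)$ with $y$ a site.

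Multiply each distribution in Lemma 6 by the uniform distribution on $\{1,2,3\}$. The test associated with $f$ then has mean $\mathbb Ef/3$. The two distances become at most $1/3$ and at least $1-k/N$. Lemma 3 gives $\alpha_{\mathcal B}(c)\ge1-c/3$. ∎

## 5 Proofs of Estimability Results

### 5.1 Proof for Proposition 2

By Lemma 1, the score $d_{\mathcal F}(q,\hat q)-\gamma^\star/2$ has error at most $\gamma^\star/2+2\eta$ with high probability.

Conversely, suppose $\gamma^\star>0$ and fix a sample size $m$. In Fact 2, let $u$ be uniform on $[N]$, and let $v$ be uniform on a random subset of size $k=2m^2$. Take the model $\mu_u$. The truths $\mu_u$ and $\mu_v$ are at distances $0$ and at least $\gamma^-(1-k/N)$ from it. Their sample laws are within $1/4$ by Lemma 2. No score can therefore have error below half this gap with probability $3/4$ in both cases. Let $N\to\infty$ and $\gamma^-\to\gamma^\star$. ∎

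### 5.2 Proof for Theorem 4

Write $\hat p_S$ for the empirical distribution of a sample $S$.

**Lemma 7.** If $D$ is an estimable pseudometric, then for every $\eta>0$ there is $M$ such that, for every distribution $p$,
$$\Pr_{S\sim p^M}\big[D(p,\hat p_S)>2\eta\big]\le3\eta .$$

*Proof.* Let $s$ be a score with error $\eta$ and failure probability $\eta$ on $m$ examples. Take $M\ge m^2/\eta$. Draw $S\sim p^M$, and then draw $S'\sim\hat p_S^{\,m}$.

Applying the guarantee to the truth $\hat p_S$ gives $|s(p,S')-D(p,\hat p_S)|\le\eta$, except with probability $\eta$. If $S'$ uses distinct positions of $S$, its law is $p^m$. Its unconditional law is therefore within $\eta$ of $p^m$. Since $D(p,p)=0$, we get $|s(p,S')|\le\eta$, except with probability $2\eta$. A union bound completes the proof. ∎

*Proof of Theorem 4.* Let $\mathcal X$ be the set of finitely supported integer sequences, with the supremum norm. Define
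$$\phi(r)=\min\{1,\ \gamma\log_3\max(1,r)\},\qquad f_v(x)=\phi(\|x-v\|),\qquad\mathcal F=\{f_v:v\in\mathcal X\}.$$
The function $\phi$ is nondecreasing and satisfies $\phi(3r)\le\phi(r)+\gamma$.

**Item 1.** Suppose $x,y$ are $\gamma'$-shattered, with thresholds $r_x\le r_y$. Let $f_u$ be low at both points, and let $f_v$ be low at $x$ and high at $y$. For $r=\max\{\|v-x\|,\|x-u\|,\|u-y\|\}$ we have $\phi(r)\le r_y-\gamma'/2$ and $\|v-y\|\le3r$. Hence
$$r_y+\gamma'/2\le f_v(y)\le r_y-\gamma'/2+\gamma,$$
so $\gamma'\le\gamma$.

**Item 2.** Put $T=\lceil3^{1/\gamma}\rceil$. Choose $\eta$ with $4T\eta\le\varepsilon$ and $6T\eta\le1/3$, and take $M$ from Lemma 7. Only now choose a large dimension $n$. For $v\in\{0,\dots,T\}^n$, let $p_v$ be uniform on the cube $v+\{0,1\}^n\subset\mathcal X$.

Draw $v_0$ uniformly. For $t=1,\dots,T$, draw $S_t\sim p_{v_{t-1}}^M$. Then draw $v_t$ uniformly among the points of $\{0,\dots,T\}^n$ whose cube contains $S_t$.

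All such cubes give $S_t$ the same likelihood, so this step samples from the posterior under the uniform prior. By induction every $v_t$ is uniform, and $(v_t,S_t)$ has the same law as $(v_{t-1},S_t)$. Apply Lemma 7 to these $2T$ pairs. With probability at least $2/3$,
$$D(p_{v_0},p_{v_T})\le\sum_{t=1}^T\Big(D(p_{v_{t-1}},\hat p_{S_t})+D(p_{v_t},\hat p_{S_t})\Big)\le4T\eta\le\varepsilon .$$

The $n$ coordinates of this process evolve independently. Suppose a coordinate currently equals $i<T$. With probability $2^{-M}$, all sample points have value $i+1$ in that coordinate. The consistent next values are then $i$ and $i+1$, each chosen with probability $1/2$. A given coordinate thus travels from $0$ to $T$ with probability at least
$$\frac{2^{-(M+1)T}}{T+1},$$
which does not depend on $n$. For large $n$, some coordinate does so with probability at least $1/2$.

Fix an outcome in which both events occur. The function $f_{v_0}$ vanishes on the support of $p_{v_0}$. It equals 1 on the support of $p_{v_T}$, every point of which is at distance at least $T$ from $v_0$. Hence $d_{\mathcal F}(p_{v_0},p_{v_T})=1$, while $D(p_{v_0},p_{v_T})\le\varepsilon$. ∎
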